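# Many Agents and Little Evidence: A Characterization of Gaussian Uncertain Models in Non-Bayesian Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In social learning with uncertain models, each agent builds its likelihoods from a prior and a finite training set. The network is known to identify the true state when every training set grows without bound. We ask whether many agents can replace large training sets. We show that no proper prior achieves this in any regular exponential family, whatever the size of the training sets. For Gaussian models on $\mathbb R^q$ with at least $q+1$ training samples, exactly one prior achieves it, namely Jeffreys prior. This prior still works with finitely many measurements and non-Gaussian noise. The property also singles out the model. For real-valued measurements, under analyticity and concentration assumptions, the Gaussian model is the only one with two or more parameters in which some prior works for all large training sizes. With one parameter, only the Gaussian location and gamma scale families qualify.

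## I. Introduction

Non-Bayesian social learning describes agents who infer an unknown state by repeatedly averaging their neighbors' beliefs and multiplying by the likelihood of a private signal [1], [2]. The classical theory takes these likelihoods as given. When they are learned from data, the guarantees for social machine learning bound the probability of successful training in terms of the training sizes [3], [4].

Hare, Uribe, Kaplan, and Jadbabaie handle scarce training data through an *uncertain likelihood ratio*, a Bayes factor comparing the training data with the measurements. They developed it for multinomial models [5], Gaussian models [6], and general parametric models [7]. The beliefs converge to the geometric average of the agents' limiting ratios, and the truth is identified as every agent's evidence tends to infinity. With finite evidence a false hypothesis can win by chance [5]. In [6], Jeffreys prior is set aside as improper, and a Gaussian-gamma prior is selected empirically. The choice of prior and the extension to other real-valued models are listed there as future work.

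A geometric average over many agents removes chance errors. This suggests a question: *if the evidence per agent stays fixed and the network grows, which priors and which models rank the truth first?*

We reduce this question to the exact constancy of a coding redundancy, which connects it to several earlier results. Clarke and Barron [8] showed that Jeffreys prior makes the redundancy asymptotically constant. Liang and Barron [9] obtained exactly constant risks in location and scale families by invariance. For a different criterion, pointwise regret, Bartlett et al. [10] classified the one-parameter families in which Jeffreys prediction is exactly optimal, and Harremoës [11] discussed the obstacles to such a classification with more parameters. The failures we find resemble the incidental-parameter problem [12], since each agent contributes a bias that averaging cannot remove.

In this work, we answer the question for all proper priors in regular families, for all priors in Gaussian models, and for all one-parameter families. We also answer it for real-valued models with any number of parameters that satisfy Assumption 2 below. To our knowledge, these characterizations are new. The prior set aside in [6] turns out to be the only one that works, and the Gaussian and multinomial models, which behave alike for a fixed network, behave differently for a growing one.

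Section II states the problem and the results. Section III derives the redundancy criterion, and Section IV develops its consequences. Section V proves the theorems, Section VI gives an example, and Section VII concludes.

**Notation:** Agents are indexed by $i$ and time by $t$. The imaginary unit is $\mathrm i$, and a prime on a vector denotes its transpose. We write $\mathbb E[Y;E]$ for $\mathbb E[Y\mathbf 1_E]$. Positive constants $c,C$ may change from line to line. Standard facts on exponential families, including completeness and uniqueness of Laplace transforms, are in [13].

## II. Problem Formulation, Social Learning Rule, and Main Results

### A. Hypotheses, signals, and prior evidence

The agents use an exponential family $P_\eta$ with densities
$$p_\eta(x)=\exp\{\eta\cdot\tau(x)-K(\eta)\},\qquad \eta\in\mathcal H\subset\mathbb R^d,$$
with respect to a $\sigma$-finite measure $\nu$. Here $\mathcal H$ is the nonempty interior of $\{K<\infty\}$. The functions $1,\tau_1,\dots,\tau_d$ are linearly independent modulo $\nu$, and $V$ denotes their span. The family is *regular* if $\{K<\infty\}$ is open. We write $D(\eta\|\zeta)=D_{KL}(P_\eta\|P_\zeta)$, and $p_\eta(x_{1:n})$ for the product density.

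There are $m$ agents and finitely many hypotheses, of which $\theta^*$ is true. For each hypothesis $\theta$, agent $i$ holds prior evidence $\mathbf r_{i\theta}$ consisting of $R$ i.i.d. samples from $P_{\eta_{i\theta}}$. It then receives i.i.d. measurements $\boldsymbol\Omega_{i1:t}$ from $P_{\eta_{i\theta^*}}$. All samples are independent.

A *prior* $W$ is a Borel measure on $\mathcal H$, possibly infinite, that gives positive mass to every nonempty open set. Its marginals are
$$M_n(x_{1:n})=\int p_\eta(x_{1:n})\,W(d\eta).$$
We call $W$ *usable at level $R$* if $\mathbb E_\eta|\log M_R|<\infty$ for all $\eta$. Usable priors are finite on compact sets, and proper priors are always usable. Jeffreys prior has density $J(\eta)=\sqrt{\det\nabla^2K(\eta)}$.

### B. Social Learning Rule

The uncertain likelihood ratio and the belief update of [6], [7] are
$$\Lambda_{i\theta}(t)=\frac{M_{R+t}(\mathbf r_{i\theta},\boldsymbol\Omega_{i1:t})}{M_R(\mathbf r_{i\theta})\,M_t(\boldsymbol\Omega_{i1:t})},\qquad 
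\mu_{it+1}(\theta)=\frac{\Lambda_{i\theta}(t+1)}{\Lambda_{i\theta}(t)}\prod_{j=1}^m\mu_{jt}(\theta)^{[\mathbf A]_{ij}},\tag{1}$$
with $\mu_{i0}(\theta)=\Lambda_{i\theta}(0)=1$. For an improper prior, we keep $\Lambda_{i\theta}(t)=1$ until $M_t$ is finite almost everywhere. Rescaling $W$ does not change the ranking of the hypotheses.

**Assumption 1.** The matrix $\mathbf A$ is doubly stochastic and irreducible, with positive diagonal.

This assumption is in force throughout. For a usable prior, Lemma 6 shows that every agent's belief converges almost surely to
$$\mu_\infty(\theta)=\Big(\prod_{j=1}^m\widetilde\Lambda_{j\theta}\Big)^{1/m},\qquad \widetilde\Lambda_{j\theta}=\frac{p_{\eta_{j\theta^*}}(\mathbf r_{j\theta})}{M_R(\mathbf r_{j\theta})}.\tag{2}$$

Call the agents *identical* if $\eta_{i\theta}=\eta$ and $\eta_{i\theta^*}=\eta^*$ for all $i$. We say that $W$ is **collectively consistent at level $R$** if it is usable at level $R$ and, for identical agents and every pair $\eta\ne\eta^*$,
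$$\lim_{m\to\infty}\mathbb P\big(\mu_\infty(\theta^*)>\mu_\infty(\theta)\big)=1.$$
This is a weak requirement, since the agents are alike, the evidence is balanced, and no acceptance threshold has to be chosen.

### C. Main Results

**Theorem 1.** *Let $W$ be collectively consistent at some level. Then $V$ contains no nonconstant bounded function. If the family is regular, then $W$ is improper.*

Thus every proper Gaussian-gamma prior fails at every level. For multinomial models every prior fails, proper or not. By Lemma 7, failure means that for some pair of hypotheses the probability of preferring the false one tends to one.

**Theorem 2.** *Consider the family $\mathcal N(\mathbf m,\boldsymbol\Sigma)$ on $\mathbb R^q$ with both parameters unknown. A prior $W$ is collectively consistent at level $R$ if and only if $R\ge q+1$ and $W$ is a constant multiple of Jeffreys prior, that is,*
$$W\propto(\det\boldsymbol\Sigma)^{-(q+2)/2}\,d\mathbf m\,d\boldsymbol\Sigma .$$

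For $q=1$, this is the Gaussian-gamma prior with $\kappa_0=\alpha_0=\beta_0=0$ in the notation of [6]. Two training samples per agent and hypothesis then suffice.

To compare models, we use an assumption saying that the family can describe arbitrarily precise sensors over some range of values.

**Assumption 2.** The measurements lie in a connected open set $\mathcal X\subset\mathbb R^q$, and $\nu(dx)=e^{g(x)}dx$, with $g$ and $\tau$ real-analytic. For every $x_0$ in some nonempty open set $\mathcal X_0\subset\mathcal X$, there are $\psi\in V$ and $c>0$ such that $\psi(x_0)=0$ and
$$\psi(x)\ge c\,\min\{|x-x_0|^2,1\}\,(1+|\tau(x)|)\qquad\text{for all }x\in\mathcal X.$$

The full Gaussian, lognormal, gamma, beta, inverse Gaussian, and generalized inverse Gaussian families satisfy Assumption 2. For example, take $\psi=|x-x_0|^2$ for the Gaussian family and $\psi=x/x_0-1-\log(x/x_0)$ for the gamma family. We call a prior *stable* if it is collectively consistent at infinitely many levels.

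**Theorem 3.**

*(a) Every stable prior is a multiple of Jeffreys prior.*

*(b) Let $d=1$. A stable prior exists if and only if an affine function of $\tau$ is Gaussian with fixed variance or gamma with fixed shape.*

*(c) Let Assumption 2 hold. If some prior is collectively consistent at even one level, then $d\le q(q+3)/2$, the number of parameters of the Gaussian model.*

*(d) Let Assumption 2 hold with $q=1$ and $d\ge2$. A stable prior exists if and only if there is an analytic diffeomorphism $y:\mathcal X\to\mathbb R$ under which the family becomes the set of all Gaussian distributions.*

Part (d) says that, up to a change of measurement scale, the model of [6] is the only multiparameter model of this kind in which more agents can replace more evidence. The last result shows that its success does not rely on identical agents, unlimited measurements, or Gaussian noise.

**Theorem 4.** *Let agent $i$ use the Gaussian model on $\mathbb R^q$ with Jeffreys prior, $R\ge q+1$ samples per hypothesis, and $T\ge q+1$ measurements. Suppose that its data under each $\theta$ are actually distributed as $\mathbf b_\theta+\mathbf B_\theta\xi$. Here $\mathbf B_\theta$ is invertible, and $\xi$ has any bounded density with $\mathbb E\log(1+|\xi|)<\infty$. Then*
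$$\mathbb E\log\Lambda_{i\theta^*}(T)\ \ge\ \mathbb E\log\Lambda_{i\theta}(T),$$
*with equality only if the data have the same law under $\theta$ and $\theta^*$.*

*Suppose further that each agent stops measuring at its time $T$ and keeps communicating. Let the agents be of finitely many types, where a type fixes $q,R,T$ and the data laws. If the fraction of agents distinguishing $\theta$ from $\theta^*$ is bounded away from zero, then almost surely the limiting beliefs rank $\theta^*$ above $\theta$ for all large $m$.*

For Gaussian noise, the weak inequality follows from Perlman's theorem that the two-sample likelihood ratio test is unbiased [14]. Theorem 4 also covers skewed noise and Cauchy noise.

## III. The Uncertain Likelihood Ratio with Many Agents

Define the *redundancy*
$$\rho_n(\eta)=\mathbb E_\eta\log\frac{p_\eta(X_{1:n})}{M_n(X_{1:n})}.$$
Let $\bar\tau$ be the sample mean of $\tau$, and define $\hat\eta$ by $\nabla K(\hat\eta)=\bar\tau$ when this equation has a solution. In that case,
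$$\log\frac{M_n}{p_\eta}=nD(\hat\eta\|\eta)+\log B_n(\hat\eta),\qquad B_n(\zeta)=\int e^{-nD(\zeta\|\chi)}\,W(d\chi).\tag{3}$$
We first show that distant parameters are negligible, even for an irregular and improper prior.

**Lemma 5.** *Let $W$ be usable at level $R$. Let $U$ be the closed ball of radius $\delta$ about $\eta$, and suppose that the closed ball of radius $2\delta$ lies in $\mathcal H$.*

*(i) Uniformly in $\zeta\in U$, the region $|\chi-\zeta|>\delta$ contributes $O(e^{-cn})$ to $B_n(\zeta)$.*

*(ii) The prior is usable at every level $n\ge R$. The event $E_n=\{\hat\eta\text{ exists and lies in }U\}$ has $P_\eta$-probability $1-O(e^{-cn})$, and*
$$\rho_n(\eta)=-\mathbb E_\eta\big[nD(\hat\eta\|\eta)+\log B_n(\hat\eta);E_n\big]+O(e^{-cn}).\tag{4}$$

*Proof.* As a function of $\bar\tau$, the marginal $M_R$ is log-convex and almost surely finite. The set where it is finite is convex, and its closure contains the support of $\tau$. Hence $M_R$ is finite and continuous on the interior of the convex hull of that support. This interior contains $\nabla K(\mathcal H)$, so $B_R$ is bounded on $U$.

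By compactness and convexity, $D(\zeta\|\chi)\ge c$ whenever $\zeta\in U$ and $|\chi-\zeta|\ge\delta$. The contribution in (i) is therefore at most $e^{-c(n-R)}B_R(\zeta)$.

For (ii), note that $M_n/M_R$ is a probability density in the last $n-R$ samples. Hence, for every $\chi$,
$$\mathbb E_\chi\log^+(M_n/p_\chi)\le\mathbb E_\chi\log^+(M_R/p_\chi)+1.$$
Restricting $W$ to a compact ball gives $\log M_n\ge-C(n+\sum_l|\tau(X_l)|)$. Together these bounds give $\mathbb E_\chi|\log(M_n/p_\eta)|=O(n)$ for each fixed $\chi$.

The complement of $E_n$ is covered by $2d$ events of the form $\pm(\bar\tau-\nabla K(\eta))_l>c$. On each of them, $p_\eta\le e^{-c'n}p_\chi$ for some $c'>0$, where $\chi$ is a small fixed shift of $\eta$ in the corresponding coordinate. This gives the probability bound and shows that $\mathbb E_\eta[|\log(M_n/p_\eta)|;E_n^c]$ is exponentially small. Now use (3). ∎

The next lemma extends the limit theorem of [6], [7] to usable priors. The consensus step is theirs.

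**Lemma 6.** *For a usable prior, $\mu_{it}(\theta)\to\mu_\infty(\theta)$ almost surely. If each agent stops measuring, the same holds with $\widetilde\Lambda_{j\theta}$ replaced by its last ratio.*

*Proof.* Fix an agent with true parameter $\eta^*$. The estimates $\hat\eta$ computed from $\boldsymbol\Omega_{1:t}$ and from $(\mathbf r,\boldsymbol\Omega_{1:t})$ both converge to $\eta^*$. Since $W$ charges every ball, $B_n(\hat\eta)\ge e^{-\epsilon n}$ eventually, for every $\epsilon>0$. By Lemma 5(i), both $M_t$ and $M_{R+t}$ are asymptotically equivalent to their restrictions to any fixed small ball about $\eta^*$. Their ratio therefore tends to $p_{\eta^*}(\mathbf r)$, so $\Lambda(t)\to\widetilde\Lambda$.

Let $\boldsymbol\ell_s$ be the vector with entries $\Lambda_{j\theta}(s)/\Lambda_{j\theta}(s-1)$. Then $\log\boldsymbol\mu_t=\sum_{s\le t}\mathbf A^{t-s}\log\boldsymbol\ell_s$. Replacing each matrix power by $\mathbf 1\mathbf 1'/m$ gives the average of $\log\Lambda_{j\theta}(t)$. The error is bounded by the convolution of a geometrically decaying sequence with $|\log\boldsymbol\ell_s|\to0$, so it vanishes. ∎

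**Lemma 7.** *A prior usable at level $R$ is collectively consistent at that level if and only if $\rho_R$ is constant. Otherwise there are $\eta,\eta^*$ for which, almost surely, $\mu_\infty(\theta)>\mu_\infty(\theta^*)$ for all large $m$.*

*Proof.* For identical agents, $\mathbb E\log\widetilde\Lambda_{j\theta}=\rho_R(\eta)-RD(\eta\|\eta^*)$. By the strong law of large numbers,
$$\log\frac{\mu_\infty(\theta^*)}{\mu_\infty(\theta)}\ \longrightarrow\ \Delta=RD(\eta\|\eta^*)+\rho_R(\eta^*)-\rho_R(\eta).\tag{5}$$
If $\rho_R$ is constant, then $\Delta>0$ for all $\eta\neq\eta^*$. Conversely, suppose that $\Delta\ge0$ for all pairs. Exchanging the two parameters gives $|\rho_R(\eta)-\rho_R(\eta^*)|\le C|\eta-\eta^*|^2$ locally. Thus $\rho_R$ has zero derivative on the convex set $\mathcal H$ and is constant. ∎

## IV. Consequences of Constant Redundancy

### A. A single level of evidence

Constant redundancy makes $\log M_R$ an unbiased estimator of an entropy. Such estimators do not exist on finite alphabets [15]. The following lemma gives a general obstruction.

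**Lemma 8.** *If some prior is collectively consistent at some level, then $L(z)=\int e^{z\cdot\tau}d\nu$ has no zeros in the tube $\mathcal H+\mathrm i\mathbb R^d$.*

*Proof.* Usability implies that $N(z)=\int\log M_R\;e^{z\cdot\sum_l\tau(x_l)}\,d\nu^{\otimes R}$ is holomorphic in the tube. For real $\eta$,
$$\frac{N(\eta)}{L(\eta)^R}=R\,\frac{\eta\cdot\nabla L(\eta)}{L(\eta)}-R\log L(\eta)-\rho_R .$$
Since $\rho_R$ is constant, $\log L$ agrees on $\mathcal H$ with a holomorphic function divided by $L^R$.

Suppose that $L(\eta+\mathrm iu)=0$, and put $h(s)=L(\eta+su)$ on the strip where it is defined. By analytic continuation, $h'/h$ is the derivative of a meromorphic function, so all its residues vanish. But its residue at $s=\mathrm i$ is the order of the zero, a contradiction. ∎

### B. Infinitely many levels of evidence

**Lemma 9.** *Every stable prior is a multiple of Jeffreys prior.*

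*Proof.* The first step is a version of the expansion in [8] that needs no smoothness of the prior. Let $f$ be the density of the absolutely continuous part of $W$. By Lebesgue differentiation, almost every $\eta$ satisfies
$$|W-f(\eta)\mathrm{Leb}|\big(\{|\chi-\eta|\le r\}\big)=o(r^d).$$
Fix such an $\eta$ and put $W_n(E)=n^{d/2}W(\eta+E/\sqrt n)$. Then $W_n\to f(\eta)\mathrm{Leb}$ in total variation on bounded sets. Also, $W_n(\{|w|\le r\})\le Cr^d$ for $r\le2\delta\sqrt n$.

On the ball of radius $2\delta$, the quantity $nD(\eta+z/\sqrt n\,\|\,\eta+w/\sqrt n)$ is comparable to $|w-z|^2$. It converges locally uniformly to $\frac12(w-z)'\nabla^2K(\eta)(w-z)$. With Lemma 5(i), this gives
$$b_n(z):=n^{d/2}B_n(\eta+z/\sqrt n)\longrightarrow(2\pi)^{d/2}f(\eta)/J(\eta)$$
locally uniformly. For $|z|\le\delta\sqrt n$ it also gives $b_n(z)\le C(1+|z|)^d$. If $f(\eta)>0$, integrating over $|w|\le1$ gives $b_n(z)\ge e^{-C(1+|z|^2)}$ for large $n$.

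On $E_n$, the variable $\sqrt n(\hat\eta-\eta)$ has bounded moments of all orders and is asymptotically $\mathcal N(0,\nabla^2K(\eta)^{-1})$. Uniform integrability in (4), or the reverse Fatou lemma if $f(\eta)=0$, yields
$$\rho_n(\eta)-\frac d2\log\frac n{2\pi e}\longrightarrow\log\frac{J(\eta)}{f(\eta)}\in(-\infty,\infty].$$
Along the consistent levels, the left side does not depend on $\eta$. Hence $f=\alpha J$ almost everywhere for some $\alpha\ge0$, and $e^{-\rho_n}=O(n^{-d/2})$ along these levels.

It remains to exclude a singular part. Let $O$ be a ball of radius $n^{-1/2}$ whose center $\eta$ lies in a fixed compact set. Jensen's inequality gives
$$\rho_n\le-\log W(O)+n\sup_{\chi\in O}D(\eta\|\chi).$$
So $W(O)\le Cn^{-d/2}$ along the consistent levels. Covering cubes by such balls shows that $W$ is absolutely continuous. Thus $W=\alpha J$, and $\alpha>0$ because $W\ne0$. ∎

The next term of the expansion restricts the model. Choose centered functions $e_1,\dots,e_d\in V$ that are orthonormal under $P_\eta$. Put $\gamma_{jkl}=\mathbb E_\eta[e_je_ke_l]$ and
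$$a=\sum_{j,k,l}\gamma_{jkl}^2,\qquad b=\sum_l\Big(\sum_j\gamma_{jjl}\Big)^2,\qquad \mathcal S(\eta)=3b-2a.$$
These quantities do not depend on the choice of basis.

**Lemma 10.** *If Jeffreys prior is usable at some level, its redundancy satisfies*
$$\rho_n(\eta)=\frac d2\log\frac n{2\pi e}-\frac{\mathcal S(\eta)}{24n}+o(1/n).\tag{6}$$
*In particular, $\mathcal S$ is constant whenever a stable prior exists.*

*Proof.* An affine change of $\tau$ leaves the redundancy of Jeffreys prior unchanged, so take $\tau=(e_1,\dots,e_d)$. Let $K_3$ and $K_4$ be the third and fourth derivative tensors of $K$ at $\eta$. Then $K_3=\gamma$. Put $a_4=\sum_{j,k}(K_4)_{jjkk}$.

At $\chi=\eta+z/\sqrt n$, the logarithm of $e^{-nD(\eta\|\chi)}J(\chi)$ is
$$-\frac{|z|^2}2-\frac{H(z)}{6\sqrt n}+\frac1n\Big\{-\frac{K_4(z,z,z,z)}{24}+\frac{\operatorname{tr}K_4(z,z,\cdot,\cdot)-|K_3(z,\cdot,\cdot)|^2}4\Big\}+O\Big(\frac{1+|z|^5}{n^{3/2}}\Big),$$
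where $H(z)=K_3(z,z,z)-3\operatorname{tr}K_3(z,\cdot,\cdot)$. For standard Gaussian $z$, we have $\mathbb EH=0$ and $\mathbb EH^2=6a$, and the braces have mean $a_4/8-a/4$. Laplace's method and Lemma 5(i) give
$$\log B_n(\eta)=\frac d2\log\frac{2\pi}n+\frac1n\Big(\frac{a_4}8-\frac a6\Big)+o(1/n).\tag{7}$$
The same calculation applies uniformly at all points of $U$, with continuous coefficients. So (7) also gives $\mathbb E_\eta[\log B_n(\hat\eta);E_n]$.

The other term in (4) is the classical Bartlett correction [16]. Expanding the Legendre transform of $K$ at $y=\bar\tau$ gives
$$D(\hat\eta\|\eta)=\frac{|y|^2}2-\frac{K_3(y,y,y)}6-\frac{K_4(y,y,y,y)}{24}+\frac{|K_3(y,y,\cdot)|^2}8+O(|y|^5).$$
Up to $O(n^{-3})$, the four numerators have means $d/n$, $a/n^2$, $3a_4/n^2$, and $(b+2a)/n^2$. Therefore
$$\mathbb E_\eta[nD(\hat\eta\|\eta);E_n]=\frac d2+\frac1n\Big(\frac a{12}+\frac b8-\frac{a_4}8\Big)+o(1/n).$$
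Adding (7) cancels $a_4$ and proves (6). The last claim follows from Lemmas 7 and 9. ∎

## V. Proofs of Theorems 1–4

### A. Proof of Theorem 1

Let $Y\in V$ be bounded. By Lemma 8, the entire function $s\mapsto\mathbb E_\eta e^{sY}$ has no zeros. It has exponential type, so by Hadamard's theorem it equals $e^{\alpha s}$ for some $\alpha$. Hence $Y$ is constant.

Now suppose that the family is regular and $W$ is a probability measure. Then $Q=M_R\,\nu^{\otimes R}$ is a probability measure. The function $Y=\tau_1$ is unbounded, say from above.

Increase the first coordinate of $\eta$ by $s$, and let $s$ tend to its largest allowed value $s_+$. For every $y$, the tilted probability of $\{Y\le y\}$ is at most $e^{sy}/\mathbb E_\eta e^{sY}$, which tends to zero. If $s_+=\infty$, this holds because $Y$ is unbounded. If $s_+<\infty$, it holds because regularity forces the denominator to diverge.

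The data processing inequality gives, for every parameter $\chi$,
$$\rho_R\ge P_\chi(Y>y)\log\frac1{Q(Y(X_1)>y)}-\log2 .$$
Thus $Q(Y(X_1)>y)\ge e^{-\rho_R}/2$ for all $y$, which is impossible. ∎

### B. Proof of Theorem 2

Take $\nu$ to be Lebesgue measure. Write $\tilde x=(x',1)'$ and $G_n(x_{1:n})=\det\sum_l\tilde x_l\tilde x_l'$, which is $n$ times the determinant of the centered scatter matrix. Integrating first over the mean and then over the covariance gives the Jeffreys marginal
$$M_n^J=c_nG_n^{-n/2},\qquad n\ge q+1,\tag{8}$$
for a constant $c_n$. Applying $x\mapsto\mathbf Bx+\mathbf b$ to all samples multiplies $G_n$ by $(\det\mathbf B)^2$.

By Lemma 7, a usable prior is collectively consistent exactly when
$$\mathbb E_{\mathbf m,\boldsymbol\Sigma}\log M_R=-\tfrac R2\log\det\boldsymbol\Sigma+\text{const}.\tag{9}$$

Let $R\ge q+1$. The logarithm of a Wishart determinant is integrable, so $J$ is usable, and (8) gives (9). If $W$ also satisfies (9), then $\log(M_R/M_R^J)$ is a function of the complete statistic $\sum_l\tau(X_l)$ with constant mean. It is therefore constant almost everywhere.

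That statistic has a positive density on the open set $R\nabla K(\mathcal H)$. On this set $M_R$ and $M_R^J$ are continuous, and they are the Laplace transforms of $e^{-RK}W$ and $e^{-RK}J$. Uniqueness of Laplace transforms gives $W\propto J$.

Let $R\le q$, and suppose that (9) holds. For an invertible affine map $h$, write $\det h$ for the determinant of its linear part. The function
$$\log M_R(hx_{1:R})-\log M_R(x_{1:R})+R\log|\det h|$$
depends only on the complete statistic and has mean zero under every parameter. It therefore vanishes almost everywhere. By Fubini's theorem, there is a sample $x_{1:R}$ with $0<M_R(x_{1:R})<\infty$ at which it vanishes for almost every $h$.

These $R$ points lie in a hyperplane, so an affine map $h_0$ with $\det h_0=2$ fixes all of them. For almost every $h$, the identity holds at both $h$ and $hh_0$. Subtracting gives $R\log2=0$, a contradiction. ∎

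### C. Proof of Theorem 3

Part (a) is Lemma 9.

**Part (b).** For $d=1$ we have $\mathcal S=(K''')^2/(K'')^3$. If this is constant, then by continuity so is $K'''/(K'')^{3/2}$, and hence $(K'')^{-1/2}$ is affine. Thus $K$ is either quadratic or equal to $-\alpha\log|\eta-\eta_0|$ plus an affine function. These are the Gaussian and gamma cases.

Conversely, take Jeffreys prior. In the unit-variance Gaussian case, $p_\eta/M_R$ is proportional to $e^{-R(\bar\tau-\eta)^2/2}$. In the gamma case with shape $\alpha$ and rate $\lambda$, it is proportional to $Y^{R\alpha}e^{-Y}$, where $Y=\lambda R\bar\tau$. In both cases its logarithm is integrable and has a law free of the parameter. So $\rho_R$ is constant for every $R$.

**A concentration estimate.** Let $x_0$ and $\psi$ be as in Assumption 2. For any $\phi\in V$ and $\delta,C>0$,
$$\int_{|x-x_0|>\delta}e^{\phi-\lambda\psi+C\sqrt\lambda|\tau|}\,d\nu=O(e^{-c\lambda})\qquad(\lambda\to\infty).\tag{10}$$
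Indeed, for any fixed $\eta\in\mathcal H$, the exponent on this region is at most $\eta\cdot\tau-c\lambda$ once $\lambda$ is large. Thus the law proportional to $e^{\phi-\lambda\psi}d\nu$ belongs to the family for large $\lambda$. Since $\nabla^2\psi(x_0)$ is positive definite, its moments can be computed by Laplace's method at $x_0$.

**Part (c).** The derivative of $\tau$ has rank $q$ at some $x_0\in\mathcal X_0$. Otherwise the constant rank theorem would make $\tau$ constant along a curve in $\mathcal X_0$, contrary to Assumption 2. So there is $\boldsymbol\phi\in V^q$ with $\boldsymbol\phi(x)=x-x_0+O(|x-x_0|^2)$.

Suppose that $d>q(q+3)/2$. Then $\dim V$ exceeds the dimension of the polynomials of degree at most two. Some nonzero $\phi_*\in V$ therefore vanishes at $x_0$ to an order $l\ge3$, which is finite by analyticity. Let $P$ be its leading homogeneous Taylor term.

Under the law proportional to $e^{-\lambda\psi}d\nu$, define
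$$F_\lambda(z)=\mathbb E\exp\big\{\sqrt\lambda\,z\cdot\boldsymbol\phi+\mathrm i\lambda^{l/2}\phi_*\big\},\qquad z\in\mathbb C^q .$$
By (10) and Lemma 8, on each bounded set this function is holomorphic and has no zeros for large $\lambda$. Substitute $x=x_0+w/\sqrt\lambda$. Dominated convergence and (10) give, locally uniformly,
$$F_\lambda(z)\to F(z)=\mathbb E\,e^{z\cdot Z+\mathrm iP(Z)},\qquad Z\sim\mathcal N\big(0,\nabla^2\psi(x_0)^{-1}\big).$$

On imaginary arguments, $F$ is the Fourier transform of $e^{\mathrm iP}$ times a Gaussian density, which is a nonzero Schwartz function. So $F\not\equiv0$, and Hurwitz's theorem shows that $F$ has no zeros. Since $|F(z)|\le e^{C|z|^2}$, the function $F$ is the exponential of a polynomial of degree at most two. By Fourier inversion, so is that Schwartz function. This contradicts $\deg P\ge3$.

**Part (d).** Sufficiency follows from Theorem 2. For necessity, part (c) gives $d=2$, and Lemma 10 shows that $\mathcal S$ is constant. For $d=2$,
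$$\mathcal S=\gamma_{111}^2+\gamma_{222}^2+6\gamma_{111}\gamma_{122}+6\gamma_{112}\gamma_{222}-3\gamma_{112}^2-3\gamma_{122}^2 .\tag{11}$$
We evaluate (11) in three limits, which determine in turn the sufficient statistic, the base measure, and the support.

*Step 1: the sufficient statistic.* Shrink $\mathcal X_0$ to an interval on which $v=\tau_1$ is a coordinate, and write $\tau_2=f(v)$ there. Fix $x_0\in\mathcal X_0$, and put $v_0=\tau_1(x_0)$ and $f_j=f^{(j)}(v_0)$. Since $\psi$ vanishes to exactly second order, $f_2\ne0$. After rescaling $\psi$,
$$\psi=\big(f(v)-f_0-f_1(v-v_0)\big)/f_2 .$$
Introduce the local coordinate $s$ with $\psi=s^2/2$ and $ds/dv>0$. Series inversion gives
$$v-v_0=s-\frac{f_3}{6f_2}s^2+\kappa s^3+O(s^4),\qquad \kappa=\frac{5f_3^2-3f_2f_4}{72f_2^2}.$$
Hence $V$ is spanned by $1$, $s^2$, and a function $s+\kappa s^3+O(s^4)$.

Choose $\phi\in V$ to cancel the second-order Taylor polynomial of the log-density of $\nu$ in the coordinate $s$. Consider the law proportional to $e^{\phi-\lambda\psi}d\nu$, and rescale $s$ by $\sqrt\lambda$. Up to $O(\lambda^{-3/2})$, the moments of the two rescaled statistics are those of
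$$(Z+\epsilon Z^3,\ Z^2),\qquad Z\sim\mathcal N(0,1),\quad\epsilon=\kappa/\lambda .$$
For this pair, $\gamma_{111}=\gamma_{122}=0$ and $\gamma_{222}=2\sqrt2$, while
$$\gamma_{112}=\frac{2+24\epsilon}{\sqrt2\,(1+6\epsilon)}+O(\epsilon^2)=\sqrt2\,(1+6\epsilon)+O(\epsilon^2).$$
Since $\mathcal S$ is a smooth function of the moments, (11) gives
$$\mathcal S=26+72\kappa/\lambda+O(\lambda^{-3/2}).$$
Therefore $\mathcal S\equiv26$, and $\kappa=0$ at every point of $\mathcal X_0$.

The equation $5f_3^2=3f_2f_4$ says that $|f''|^{-2/3}$ is affine in $v$. If it is constant, $f$ is quadratic and we put $y=v$. Otherwise we put $y=|f''|^{-1/3}$. Then $v$ is affine in $y^2$, and integrating twice shows that $f$ is a combination of $1,y,y^2$.

In both cases $V=\operatorname{span}\{1,y,y^2\}$ on $\mathcal X_0$. Regard $y$ as an element of $V$. By analyticity, this description of $V$ holds on all of $\mathcal X$. We may assume that $dy/dx>0$ on $\mathcal X_0$.

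*Step 2: the base measure.* On $\mathcal X_0$, write $d\nu=e^{\varphi(y)}dy$. Repeat the construction with $s=y-y(x_0)$. Now $Z=\sqrt\lambda\,s$ has, near $x_0$, a density proportional to
$$\exp\Big\{-\frac{z^2}2+\frac{\varphi'''z^3}{6\lambda^{3/2}}+\frac{\epsilon z^4}{24}+O\Big(\frac{|z|^5}{\lambda^{5/2}}\Big)\Big\},\qquad\epsilon=\frac{\varphi''''}{\lambda^2},$$
with derivatives taken at $y(x_0)$. Its odd moments are $O(\lambda^{-3/2})$. They contribute only $O(\lambda^{-3})$ to $\mathcal S$, because $\mathcal S$ is smooth in the moments and is unchanged when $Z$ is replaced by $-Z$.

Up to $O(\lambda^{-5/2})$, the second, fourth, and sixth moments of $Z$ are $1+\epsilon/2$, $3+4\epsilon$, and $15+75\epsilon/2$. After scaling to unit variance, the last two become $m_4=3+\epsilon$ and $m_6=15+15\epsilon$. To the same order,
$$\gamma_{112}=\sqrt{m_4-1}=\sqrt2\,\Big(1+\frac\epsilon4\Big),\qquad
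\gamma_{222}=\frac{m_6-3m_4+2}{(m_4-1)^{3/2}}=2\sqrt2\,\Big(1+\frac{3\epsilon}4\Big).$$
So $\mathcal S=26+33\varphi''''/\lambda^2+O(\lambda^{-5/2})$. Hence $\varphi$ is a polynomial of degree at most three.

The identity $e^{g(x)}=(dy/dx)\,e^{\varphi(y(x))}$ extends by analyticity to $\mathcal X$. Thus $y$ is a diffeomorphism onto an open interval $I$, and $d\nu=e^{\varphi(y)}dy$ on all of $I$.

*Step 3: the support.* Suppose that $I$ has a finite endpoint $y_0$. Tilt any member of the family by $e^{-\lambda|y-y_0|}$, which keeps it in the family. Its original density is continuous and positive at $y_0$. Hence $\lambda|y-y_0|$ converges, with all moments, to a standard exponential variable $Z$.

The orthonormal polynomials of this limit are $e_1=Z-1$ and $e_2=(Z^2-4Z+2)/2$. From $\mathbb EZ^k=k!$ we obtain
$$(\gamma_{111},\gamma_{112},\gamma_{122},\gamma_{222})=(2,2,4,10).$$
Then (11) gives $\mathcal S\to212$, contradicting $\mathcal S\equiv26$.

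So $I=\mathbb R$, and integrability forces the cubic coefficient of $\varphi$ to vanish. The family consists of all Gaussian laws for $y$. ∎

### D. Proof of Theorem 4

Let $P$ and $Q$ be the laws of the data under $\theta$ and $\theta^*$.

*Integrability.* We first check that $\log G_n$ is integrable for any $n\ge q+1$ independent samples from these laws. The positive part is controlled by the logarithmic moment. For the negative part, $G_n\ge\det(\tilde x_1,\dots,\tilde x_{q+1})^2$. This squared determinant is the product, over $l=2,\dots,q+1$, of the squared distance from $x_l$ to the affine span of its predecessors. For every hyperplane $\Pi$, the bounded density gives
$$\mathbb P\big(\operatorname{dist}(X,\Pi)<e^{-s}\big)\le\mathbb P(|X|>e^{s/q})+Ce^{-s/q}.$$
The right side is integrable over $s>0$, which proves the claim.

*Concavity.* Put $n=R+T$. Let $F(k)=\mathbb E\log G_n$ when $k$ samples come from $P$ and $n-k$ come from $Q$. We show that $F$ is strictly concave if $P\ne Q$. The argument uses a positive definite kernel, as in the theory of energy distances [17].

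Fix $1\le k\le n-1$, and condition on $k-1$ samples from $P$ and $n-k-1$ samples from $Q$. Their matrix $\mathbf C=\sum_l\tilde x_l\tilde x_l'$ is almost surely positive definite, because $n-2\ge q+1$. Define
$$u(x)=\frac{\mathbf C^{-1/2}\tilde x}{\sqrt{1+\tilde x'\mathbf C^{-1}\tilde x}},$$
which lies in the open unit ball. The rank-two determinant formula gives
$$\log\det(\mathbf C+\tilde x\tilde x'+\tilde y\tilde y')=\log\det(\mathbf C+\tilde x\tilde x')+\log\det(\mathbf C+\tilde y\tilde y')-\log\det\mathbf C-\sum_{l\ge1}\frac{(u(x)\cdot u(y))^{2l}}l .$$
All four determinant terms are integrable, so the nonnegative series is integrable too.

Average $(x,y)$ over $P\otimes P$, $P\otimes Q$, and $Q\otimes Q$, with weights $1,-2,1$. The first three terms on the right cancel, leaving
$$F(k+1)-2F(k)+F(k-1)=-\mathbb E\sum_{l\ge1}\frac1l\,\big|\mathbb E_P\,u^{\otimes2l}-\mathbb E_Q\,u^{\otimes2l}\big|^2 .$$
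If this vanishes, then for almost every $\mathbf C$ the bounded vector $u$ has the same even moments under $P$ and $Q$. Its symmetrized laws then agree. The pair $\pm u(x)$ determines $x$, because $\mathbf C^{1/2}u(x)$ is proportional to $\tilde x$. Hence $P=Q$.

*Conclusion.* The law $P$ is an invertible affine image of $Q$. So the difference between $\mathbb E_P\log G_l$ and $\mathbb E_Q\log G_l$ is the same for every $l\ge q+1$, and it equals $F(n)-F(0)$. By (1) and (8),
$$\mathbb E\log\Lambda_{i\theta^*}(T)-\mathbb E\log\Lambda_{i\theta}(T)=\frac n2\Big[F(R)-\frac TnF(0)-\frac RnF(n)\Big].$$
This is positive if $P\ne Q$ and zero otherwise. The network statement follows from Lemma 6 and the strong law of large numbers within each type. ∎

## VI. Numerical Example

We evaluate the gap $\Delta$ in (5) for the two hypotheses simulated in [6], which have a common mean and variances $2$ and $2.5$. For the prior used there,
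$$\log M_R=\text{const}-\Big(1+\frac R2\Big)\log\beta_R,\qquad\beta_R=1+\frac R2\Big(s^2+\frac{\bar r^2}{R+1}\Big),$$
where $\bar r$ and $s^2$ are the sample mean and variance of the evidence. Therefore
$$\Delta=\frac R2\Big(\frac{\sigma_\theta^2}{\sigma_{\theta^*}^2}-1\Big)+\Big(1+\frac R2\Big)\big(\mathbb E_{\theta^*}\log\beta_R-\mathbb E_\theta\log\beta_R\big).$$

First change the units. Let the common mean be zero and the smaller variance be true, and multiply all data by $h\to\infty$. Then $\Delta\to R/8-(1+R/2)\log(5/4)$, which is negative for $R\le16$.

Next change the origin. Let the larger variance be true, and add $h\to\infty$ to all data. The two expectations of $\log\beta_R$ differ by $o(1)$, so $\Delta\to-R/10$. For any amount of evidence, a sufficiently large sensor offset therefore makes a large network prefer the false hypothesis.

With Jeffreys prior and $R\ge2$, the two gaps are approximately $0.0134R$ and $0.0116R$, whatever the units and origin.

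## VII. Conclusion and Future Work

We determined when a large network using the uncertain likelihood ratio can compensate for limited training data. Proper priors cannot do so in any regular exponential family. For Gaussian models, Jeffreys prior is the unique choice that can, and it needs one more training sample than the dimension of the measurement. Among multiparameter real-valued models satisfying Assumption 2, only the Gaussian model has a prior that works at infinitely many levels of evidence.

These statements concern the rule (1), and they do not limit other learning rules. Two classification problems remain open. For vector-valued measurements, we proved that a stable prior must be Jeffreys prior, that $\mathcal S$ must be constant, and that $d\le q(q+3)/2$ under Assumption 2, but we have not listed all such models. We also have not classified the models that admit a prior tuned to a single value of $R$.
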